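# When Finite Excitation Suffices for Exact Estimation of LRE Parameters under Unmodelled Stationary Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear regression equation (LRE) whose regressor is bounded, finitely exciting and unaffected by the perturbation. The perturbation is bounded and stationary, meets a weak averaging condition, and is otherwise unknown. A single estimation law with growing memory is shown to converge almost surely to the minimax estimate that would be available if the distribution of the perturbation were known. The law is therefore exact whenever any estimator is exact for all parameter values.

We then determine when this happens for finite-dimensional perturbations, which include outputs of unknown nonlinear and chaotic exosystems. A parameter is recovered exactly under all of them if and only if its regressor entry takes part in no linear combination of entries that equals a free response of a stable linear system. For zero-entropy perturbations of this kind, even that exception disappears. In particular, one finite burst of excitation suffices for every bounded stationary finite-dimensional perturbation. An adaptive observer is given as an application.

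## I. Preliminaries

Signals are locally square integrable functions on $[0,\infty)$, identified when equal almost everywhere. The shift is $(S_sv)(t)=v(t+s)$, $s\ge0$.

**Definition 1.** *A regressor $\varphi(t)\in\mathbb R^n$ is finitely exciting ($\varphi\in\mathrm{FE}$) if $\Gamma(t)=\int_0^t\varphi\varphi^{\rm T}ds$ is positive definite for some $t$. The least such integer is denoted by $T$.*

**Definition 2.** *A random signal $w$ is stationary if every $S_sw$ has the distribution of $w$. It has zero entropy if, for every Borel set $B$ of signals, the sequence $1_B(S_kw)$, $k=0,1,\dots$, has zero Shannon entropy rate.*

**Definition 3.** *A random signal is finite-dimensional if it lies almost surely (a.s.) in a family $\{w_\xi:\xi\in\Xi\subset\mathbb R^d\}$ such that $\xi\mapsto w_\xi$ is Lipschitz into $L_1[0,t]$ for every $t$.*

**Definition 4.** *An exponential polynomial is a signal $ce^{Mt}b$, with a square matrix $M$, a row $c$ and a column $b$. It is a stable free response if $M$ can be chosen Hurwitz.*

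The main example is an exosystem
$$\dot\xi=F(\xi),\qquad w=H(\xi),\tag{1}$$
with locally Lipschitz $F,H$ and with $\xi(0)$ drawn from an invariant probability measure on a compact invariant set. Its output is bounded, stationary and, by Gronwall's inequality, finite-dimensional. It has zero entropy if (1) has zero Kolmogorov–Sinai entropy, as periodic and quasi-periodic exosystems do.

**Notation.** $|\cdot|$ is the Euclidean norm, $\|q\|_1=\int_0^\infty|q|$, and $\|Z\|_2=(\mathbb EZ^2)^{1/2}$ for a random variable $Z$. The symbol $\kappa$ denotes constants that do not depend on time or on the parameters and may change from line to line.

## II. Introduction

Consider the LRE
$$y(t)=\varphi^{\rm T}(t)\theta+w(t),\tag{2}$$
where $y$ and $\varphi$ are measured, $\theta\in\mathbb R^n$ is constant and unknown, and $w$ is a perturbation that does not decay. Glushchenko and Lastochkin [1] asked how to drive the estimation error to zero in this setting, including under finite excitation. The available answers are of three kinds.

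**P1.** Laws designed for $\varphi\in\mathrm{FE}$ [2], [3] are exact when $w=0$. For persistent $w$ they give error bounds only.

**P2.** Averaging [1] and instrumental variables [4], combined with dynamic regressor extension and mixing [5], give exact estimates when the perturbation averages out against the excitation. The recent laws of [6] tolerate partial dependence between $\varphi$ and $w$. They assume persistent excitation and converge to an adjustable residual set.

**P3.** Internal-model designs such as [7] remove $w$, but need a linear exosystem of given order.

The gap is clearest when $\varphi(t)=0$ for $t>T$. The filters in [1, Theorem 2] then freeze, and the averaging condition of [1] holds only if the frozen error is already zero. Yet the later measurements of $y$ still show the perturbation, and so carry information about that error.

This paper answers two questions. Theorem 1 shows that ignorance of the perturbation model costs nothing in steady-state accuracy. Theorem 2 identifies the regressors for which the steady-state error is zero under every finite-dimensional perturbation. Both assume a bounded exogenous regressor and conditions **C1–C2** below.

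Several ingredients are borrowed. The benchmark is Pitman's estimator [8], whose minimax property is classical [9]. Adaptive statistical estimators [10] match known-distribution accuracy when the excitation grows without bound, which is not assumed here.

For a regressor of bounded support, Theorem 1 is close to the time reversal of universal prediction of stationary processes [11], [12], and our almost sure argument adapts the martingale averaging of [12]. The new features are an explicit law with a finite-time bound and the treatment of regressors that never vanish, for which no clean record of $w$ exists. Evaluating a statistic on shifted residuals is familiar from [13]. The energy estimate for the gradient law is related to [14].

Learning a chaotic background in order to detect a signal in it goes back at least to [15]. Embedding theorems [16], [17] give identifiability for *generic* measurement maps by counting dimensions. Theorem 2 also counts dimensions, but it holds for *every* exosystem and output map, because stationarity supplies the free parameters that genericity supplies there.

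## III. Problem Statement

The regressor is deterministic, bounded and finitely exciting, and it is measured on line. Fix a design function $\rho$ with
$$\sqrt t\le\rho(t)\le t\quad(t\ge1),\qquad \rho(t)/t\to0 .$$
The perturbation satisfies the following conditions, with unknown constants:

**C1.** $w$ is stationary and $|w(t)|\le w_{\max}$.

**C2.** $\mathbb E\big|\int_0^t\varphi w\,ds\big|^2\le c_w^2\rho^2(t)$ for all $t\ge1$.

We seek one causal law, using no other knowledge of $w$, that ensures
$$\lim_{t\to\infty}\big(\hat\theta_i(t)-\theta_i\big)=0\quad\text{a.s., for every }\theta\in\mathbb R^n,\tag{3}$$
whenever this is possible for an estimator that knows the distribution of $w$.

**Remark 1.** *No ergodicity or mixing is assumed. Unlike the averaging condition of [1], **C2** concerns the original signals. It holds automatically if $\varphi\in L_1$, or if $w$ has zero mean and bounded spectral density. It also holds for finite multisines $\varphi$ and $w$ with fixed disjoint sets of frequencies.*

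**Remark 2.** *Neither condition can simply be deleted. Without stationarity, a regressor of bounded support can be absorbed into $w$. Without **C2**, take $\varphi\equiv1$. Each of the perturbations $w\equiv0$ and $w\equiv1$ permits exact estimation when it is known, but no single law is exact for both.*

## IV. Main Result

Define the least squares operator on the excitation interval and the associated residual operator:
$$\mathcal Ev=\Gamma^{-1}(T)\int_0^T\varphi v\,ds,\qquad \mathcal Rv=v-\varphi^{\rm T}\mathcal Ev .$$
Then $\mathcal Ey=\theta+e$, where $e=\mathcal Ew$ is the frozen error. The residual $r=\mathcal Ry=\mathcal Rw$ is computable and does not depend on $\theta$. Pitman's estimate and its mean square error are
$$\theta^*=\mathcal Ey-\mathbb E[e\mid r],\qquad V_i=\mathbb E\big(e_i-\mathbb E[e_i\mid r]\big)^2.\tag{4}$$
They involve the distribution of $w$ and the whole infinite record.

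Let $q_1,q_2,\dots$ enumerate the step functions of bounded support with rational values and breakpoints. Put $\ell_j(v)=\int_0^\infty q_jv\,ds$ and
$$\psi(v)=\left(\frac{\cos\ell_j(v)}{j(1+\|q_j\|_1)},\ \frac{\sin\ell_j(v)}{j(1+\|q_j\|_1)}\right)_{j\ge1},\qquad|\psi|^2<2 .$$
An index $j$ is *active* at time $t$ if $j\le t$ and $q_j$ is supported in $[0,t/2]$. Let $\psi_t$ consist of the active coordinates of $\psi$. A vector is called active if it is supported on them.

At time $t\ge2T$ the law has three steps. First, the perturbation is reconstructed on $[0,t]$:
$$\bar w=r-\varphi^{\rm T}\big(\Gamma(t)+\rho(t)I_n\big)^{-1}\int_0^t\varphi r\,ds.\tag{5}$$
Second, the experiment is replayed on shifts of this reconstruction:
$$\bar\epsilon(s)=\mathcal ES_s\bar w,\qquad\bar\Psi(s)=\psi_t(\mathcal RS_s\bar w),\qquad0\le s\le t/2.\tag{6}$$
Third, a gradient law with leakage is integrated *backwards*, from $s=t/2$ to $s=0$:
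$$\begin{gathered}-\frac{d\bar g_i}{ds}=\gamma\Big[\bar\Psi\big(\bar\epsilon_i-\bar\Psi^{\rm T}\bar g_i\big)-\sigma\bar g_i\Big],\qquad\bar g_i(t/2)=0,\\ \vartheta_i(t)=(\mathcal Ey)_i-\psi_t^{\rm T}(r)\,\bar g_i(0),\qquad\sigma=\Big(\frac{\rho(t)}t\Big)^{1/5},\quad\gamma=\frac1{\sigma^2t}.\end{gathered}\tag{7}$$
Only data from $[0,t]$ are used, and the error $\vartheta(t)-\theta$ does not depend on $\theta$.

**Theorem 1.** *Let $\varphi\in\mathrm{FE}$ be bounded and deterministic, and let **C1–C2** hold. Then:*

**S1)** *For every $t\ge2T$ and every deterministic active vector $h$,*
$$\|\vartheta_i(t)-\theta_i\|_2\le\|e_i-h^{\rm T}\psi(r)\|_2+(|h|+\kappa)\sqrt{\sigma(t)},\tag{8}$$
*with $\kappa$ independent of $h$. Moreover, $\vartheta(t)\to\theta^*$ in mean square.*

**S2)** *There are integers $t_1<t_2<\cdots$, with $t_{k+1}$ determined by $\rho$ and by $\varphi$ on $[0,t_k]$, such that the averaged estimate*
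$$\hat\theta(t)=\frac1k\sum_{l=1}^k\vartheta(t_l),\qquad t_k\le t<t_{k+1},\tag{9}$$
*converges a.s. to $\theta^*$.*

**S3)** *Every Borel function $\Theta$ of the whole record satisfies $\sup_\theta\mathbb E(\Theta(y)-\theta_i)^2\ge V_i$. If some sequence of such functions converges in probability to $\theta_i$ for every $\theta$, then $V_i=0$, and the law (9) achieves (3).*

The proof is in the Appendix.

The idea is as follows. The number $\bar\epsilon_i(s)$ approximates the least squares error that would have occurred had the experiment started at time $s$, and $\bar\Psi(s)$ describes the residual it would have left. The law (7) learns to predict the first from the second. In a stationary regime, a Lyapunov function has zero mean derivative at every instant. This includes $s=0$, where the true error is not observed, and that is why no mixing assumption is needed.

It remains to decide when $V_i=0$. The relevant property concerns the regressor alone:

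**N$_i$.** No $a\in\mathbb R^n$ with $a_i\ne0$ makes $\varphi^{\rm T}a$ a stable free response.

**Theorem 2.** *Let $\varphi\in\mathrm{FE}$ be bounded and deterministic. Then:*

**S4)** *If **N**$_i$ holds, the law (9) achieves (3) for every finite-dimensional $w$ that meets **C1–C2**.*

**S5)** *If **N**$_i$ fails, some finite-dimensional $w$ meets **C1–C2** and has $V_i>0$. For this $w$ no estimator achieves (3), even if it knows the distribution.*

**S6)** *If $w$ meets **C1–C2** and has zero entropy, and either $w$ is finite-dimensional or $\varphi\in L_1$, then (9) achieves (3) for every $i$.*

The proof is in the Appendix.

An exponential polynomial that vanishes on an interval is identically zero. Hence **N**$_i$ holds for all $i$ whenever $\varphi\in\mathrm{FE}$ vanishes on some interval. Together with Remark 1, this gives the following.

**Corollary.** *Let a bounded deterministic $\varphi\in\mathrm{FE}$ vanish after a finite time. Then the law (9) recovers all parameters exactly for every exosystem (1) and almost every initial state with respect to its invariant measure. The order, vector field and output map of the exosystem need not be known.*

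## V. Application to State Observation

Take the plant of [1] with a scalar output and a known bounded exogenous matrix $G(t)$:
$$\dot x=Ax+\phi(y,u)+G(t)\theta,\qquad y=Cx+\delta .$$
Assume that solutions exist for all $t\ge0$, that $A_K=A-KC$ is Hurwitz, and that $\delta$ is generated by (1), extended stationarily to negative times. As in [1], introduce the filters
$$\dot\chi=A_K\chi+Ky+\phi(y,u),\qquad\dot\Omega=A_K\Omega+G,\quad\Omega(0)=0 .$$
The signal $\varepsilon=\chi+\Omega\theta-x$ obeys $\dot\varepsilon=A_K\varepsilon+K\delta$. Therefore
$$\varepsilon(t)=\delta_f(t)+e^{A_Kt}\varepsilon_0,\qquad\delta_f(t)=\int_{-\infty}^te^{A_K(t-s)}K\delta(s)\,ds .$$
Let the entries of $b(t)$ be a basis of the span of the entries of $Ce^{A_Kt}$. For some constant vector $\eta$,
$$y-C\chi=C\Omega\theta+b^{\rm T}\eta+w,\qquad w=\delta-C\delta_f.\tag{10}$$
Here $w$ is bounded, stationary and finite-dimensional, being parametrized by $(\xi(0),\delta_f(0))$. The vector $\eta$ depends on $\delta$. This is harmless, since the error of (9) does not depend on the parameters.

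Suppose that (10) meets **C2**, and that $C\Omega a$ is a stable free response only for $a=0$. Both hold, for example, if $G\in L_1$, $G$ vanishes on an initial interval, and $(C\Omega)^{\rm T}\in\mathrm{FE}$. The regressor of (10) is then finitely exciting, and **N**$_i$ holds for each component of $\theta$. By **S4**, the observer $\hat x=\chi+\Omega\hat\theta$ satisfies
$$\hat\theta(t)\to\theta,\qquad\hat x(t)-x(t)-\delta_f(t)\to0\qquad\text{a.s.}$$
Its steady-state error is thus that of the same observer with known $\theta$. If $A$ is Hurwitz, the choice $K=0$ gives $\hat x-x\to0$.

## VI. Examples

The examples are analytical.

### A. One burst of excitation

Let $\varphi(t)=[1,\ \sin t]^{\rm T}$ on $[0,1]$ and $\varphi=0$ afterwards. Let $w$ be any locally Lipschitz output of the Lorenz system in a stationary regime. A law driven only by $\varphi y$ and $\varphi\varphi^{\rm T}$ receives no information after $t=1$. By the Corollary, (9) recovers both parameters a.s.

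### B. An exponentially decaying entry

The second experiment of [1] uses $\varphi=[e^{-t},\ 1]^{\rm T}$ and $w=\sin t+0.2\sin0.1t$. It reports convergence for $\theta_2$ and only boundedness for $\theta_1$. By **S6**, the law (9) recovers both for almost every time shift of $w$.

Since **N**$_1$ fails here, some finite-dimensional perturbation of positive entropy makes exact estimation of $\theta_1$ impossible. If $e^{-t}$ is replaced by the faster decaying $e^{-t^2}$, both parameters are recovered under every finite-dimensional perturbation that meets **C1–C2**. Thus the shape of a transient matters, and its rate of decay does not decide the question.

### C. Broadband noise

Let $w$ meet **C1** and have zero mean and bounded spectral density. The least squares estimate on $[0,t]$ has covariance at most $\kappa\Gamma^{-1}(t)$. This tends to zero if $\varphi^{\rm T}a\notin L_2$ for all $a\ne0$. By **S3**, the same law (9) is then exact.

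## VII. Conclusion

For bounded exogenous finitely exciting regressors and perturbations that meet **C1–C2**, one model-free law attains the minimax steady-state accuracy of an estimator that knows the perturbation distribution. For finite-dimensional perturbations, exact estimation can fail only when the entropy is positive and the regressor spans a nonzero stable free response.

The law stores the whole record, and the instants $t_k$ may be very sparse. No rate is claimed for the first term of (8). Efficient implementations and regressors that depend on the perturbation are left open.

## Appendix

### Proof of Theorem 1

Fix $i$ and put $Z_t=\psi_t^{\rm T}(r)\bar g_i(0)$. This is a function of $r$, and $\vartheta_i(t)-\theta_i=e_i-Z_t$. By **C1**, both $e$ and $r$ have deterministic bounds.

**S1)** *Reconstruction error.* Fix $t\ge2T$. Substituting $r=w-\varphi^{\rm T}e$ into (5) gives
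$$\bar w-w=-\varphi^{\rm T}\big(\Gamma(t)+\rho I_n\big)^{-1}\Big(\rho e+\int_0^t\varphi w\,ds\Big).$$
Since $\lambda/(\lambda+\rho)^2\le1/(4\rho)$ for $\lambda\ge0$, condition **C2** yields $\mathbb E\int_0^t(\bar w-w)^2ds\le\kappa\rho$.

For $s\ge0$, define the ideal signals $\epsilon(s)=(\mathcal ES_sw)_i$ and $\Psi(s)=\psi_t(\mathcal RS_sw)$. On $[0,t/2]$ put $d_\epsilon=\bar\epsilon_i-\epsilon$ and $d_\Psi=\bar\Psi-\Psi$. For active $j$ we have $\ell_j(\mathcal Rv)=\int\tilde q_jv\,ds$, where
$$\tilde q_j=q_j-1_{[0,T]}\,\varphi^{\rm T}\Gamma^{-1}(T)\int q_j\varphi\,ds$$
is supported in $[0,t/2]$ and $\|\tilde q_j\|_1\le\kappa\|q_j\|_1$. Young's convolution inequality and the weights in $\psi$ give
$$\mathbb E\int_0^{t/2}\big(d_\epsilon^2+|d_\Psi|^2\big)ds\le\kappa\,\mathbb E\int_0^t(\bar w-w)^2ds\le\kappa\rho.\tag{A1}$$

*The stationary solution.* The equation
$$-g'=\gamma\big[\Psi(\epsilon-\Psi^{\rm T}g)-\sigma g\big]\tag{A2}$$
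contracts at rate $\gamma\sigma$ in reverse time. It therefore has a unique bounded solution $g$ on $[0,\infty)$, the limit of the solutions that vanish at receding terminal times. From
$$-\tfrac12(|g|^2)'\le\gamma\big(\epsilon^2/4-\sigma|g|^2\big)$$
we get $|g|^2\le\kappa/\sigma$.

By uniqueness, $g(s)$ is a fixed Borel function of $S_sw$. Hence $\mathbb Eg(s)$ and $\mathbb E|g(s)-h|^2$ are constant. The derivative $g'$ is bounded and continuous, so both may be differentiated under the expectation at $s=0$. Write $g_0=g(0)$, $Z=\psi_t^{\rm T}(r)g_0$ and $Z^h=h^{\rm T}\psi(r)$. Then
$$\mathbb E\big[\psi_t(r)(e_i-Z)\big]=\sigma\mathbb Eg_0,\qquad\mathbb E\big[(Z-Z^h)(e_i-Z)\big]=\sigma\mathbb E\big[(g_0-h)^{\rm T}g_0\big].\tag{A3}$$
Now $2(Z-Z^h)(e_i-Z)\le(e_i-Z^h)^2-(e_i-Z)^2$ and $2(g_0-h)^{\rm T}g_0\ge-|h|^2$. Thus
$$\mathbb E(e_i-Z)^2\le\mathbb E(e_i-Z^h)^2+\sigma|h|^2.\tag{A4}$$

*Comparison with the actual solution.* The difference $\Delta=\bar g_i-g$ obeys
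$$-\Delta'=\gamma\big[-\bar\Psi\bar\Psi^{\rm T}\Delta-\sigma\Delta+\bar\Psi(d_\epsilon-d_\Psi^{\rm T}g)+d_\Psi(\epsilon-\Psi^{\rm T}g)\big].$$
Complete the squares and use $|g|^2\le\kappa/\sigma$ and $\sigma\le1$:
$$\begin{aligned}-(|\Delta|^2)'&\le\gamma\big[-\sigma|\Delta|^2+\tfrac12(d_\epsilon-d_\Psi^{\rm T}g)^2+\sigma^{-1}|d_\Psi|^2(\epsilon-\Psi^{\rm T}g)^2\big]\\&\le-\gamma\sigma|\Delta|^2+\kappa\gamma\sigma^{-2}\big(d_\epsilon^2+|d_\Psi|^2\big).\end{aligned}$$
Integrating from $t/2$ down to $0$, and applying (A1) and the gains in (7), we obtain
$$\mathbb E|\Delta(0)|^2\le\kappa\sigma^{-1}e^{-1/(2\sigma)}+\kappa\frac{\rho}{t\sigma^4}\le\kappa\sigma.\tag{A5}$$
Inequalities (A4) and (A5) prove (8). Taking $h=0$ shows that $\|Z_t\|_2\le\kappa$. The first identity in (A3), together with (A5), also gives
$$\big|\mathbb E[(e_i-Z_t)\,h^{\rm T}\psi(r)]\big|\le\kappa|h|\sqrt{\sigma(t)}\qquad\text{for active }h.\tag{A6}$$

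*Convergence.* The functions $h^{\rm T}\psi$ with finitely supported $h$ form an algebra of bounded functions. It contains the constants and generates the Borel sets, so it is dense in $L_2$ of the distribution of $r$. Each such $h$ is eventually active, and $\sigma(t)\to0$. Hence (8) gives $\limsup_t\mathbb E(e_i-Z_t)^2\le V_i$. Since
$$\mathbb E(e_i-Z_t)^2=V_i+\mathbb E\big(Z_t-\mathbb E[e_i\mid r]\big)^2,$$
mean square convergence follows.

**S2)** *Choice of the instants.* Set $t_1=2T$, and suppose that $t_k$ is given. Let $\mathcal B_k$ be the ball of radius $k$ in $L_\infty[0,t_k]$, which is compact and metrizable in the weak-* topology. Equations (5)–(7) express $\mathcal Ey-\vartheta(t_k)$ as a function $F_k(r)$. This function is continuous on $\mathcal B_k$, because weak-* convergence gives bounded pointwise convergence of the coefficients (6).

By compactness there is an integer $m_k\ge\max(k,m_{k-1})$, where $m_0=0$, with the following property. Let $I_k$ be the set of $j\le m_k$ for which $q_j$ is supported in $[0,t_k]$. Then, for $v,v'\in\mathcal B_k$,
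$$|\ell_j(v)-\ell_j(v')|\le2/m_k\ \ \text{for all }j\in I_k\quad\Longrightarrow\quad|F_k(v)-F_k(v')|\le1/k.\tag{A7}$$

Let $\mathcal L_k$ be the family of functions of $(\ell_j(v))_{j\in I_k}$ that are bounded by $1$ and $km_k^2$-Lipschitz in the maximum norm. By the Arzelà–Ascoli and Stone–Weierstrass theorems, there is a finite set $H_k$ of finitely supported vectors such that every member of $\mathcal L_k$ is within $2^{-k}$, uniformly on $\mathcal B_k$, of $h^{\rm T}\psi$ for some $h\in H_k$. Only step functions supported in $[0,t_k]$ are used here.

Let $t_{k+1}$ be the first integer above $t_k$ at which every $h\in H_k$ is active and $|h|\sqrt{\sigma(t_{k+1})}\le2^{-k}$. None of these choices involves $w$.

*Martingale argument.* For the analysis only, take variables $\nu_{jl}$ that are uniform on $[-1,1]$ and independent of each other and of $w$. Let $\mathcal G_k$ be the sigma-algebra generated by
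$$\ell_j(r)+\nu_{jl}/m_l,\qquad j\in I_l,\quad l\le k .$$
Consider $k$ large enough that $|r|\le k$ a.s.

If $U$ is $\mathcal G_k$-measurable and $|U|\le1$, then $\mathbb E[U\mid w]$ is a member of $\mathcal L_k$ evaluated at $r$. Indeed, there are at most $km_k$ uniform densities, and shifting one by $\alpha$ changes it by at most $m_k|\alpha|$ in $L_1$. Take for $U$ the sign of $\mathbb E[e_i-Z_{t_{k+1}}\mid\mathcal G_k]$ and apply (A6):
$$\mathbb E\,\big|\mathbb E[e_i-Z_{t_{k+1}}\mid\mathcal G_k]\big|\le\kappa2^{-k}.$$
These conditional expectations therefore tend to zero a.s.

The limit sigma-algebra $\mathcal G_\infty$ determines $r$ and is determined by $r$ and the $\nu_{jl}$. Lévy's martingale theorem now gives
$$\mathbb E[Z_{t_{k+1}}\mid\mathcal G_k]\to\mathbb E[e_i\mid r]\quad\text{a.s.}\tag{A8}$$
By (A7), $|Z_{t_k}-\mathbb E[Z_{t_k}\mid\mathcal G_k]|\le1/k$. Finally, the variables
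$$\mathbb E[Z_{t_{k+1}}\mid\mathcal G_{k+1}]-\mathbb E[Z_{t_{k+1}}\mid\mathcal G_k]$$
are martingale differences with bounded second moments, so their averages tend to zero a.s. With (A8), this proves that $k^{-1}\sum_{l\le k}Z_{t_l}\to\mathbb E[e_i\mid r]$ a.s.

**S3)** We use the classical averaging argument. Let $|e|\le e_{\max}$, and put $D(r,v)=\Theta(r+\varphi^{\rm T}v)-v_i$ for $v\in\mathbb R^n$. Since $y=r+\varphi^{\rm T}(\theta+e)$, the substitution $v=\theta+e$ gives, for any loss $\Phi\ge0$ and any $R>0$,
$$\int_{|\theta|\le R+e_{\max}}\mathbb E\,\Phi\big(\Theta(y)-\theta_i\big)\,d\theta\ \ge\ \int_{|v|\le R}\mathbb E\,\Phi\big(e_i+D(r,v)\big)\,dv.\tag{A9}$$
For $\Phi(x)=x^2$, the integrand on the right is at least $V_i$. Letting $R\to\infty$ proves the first claim.

For the second, take $\Phi(x)=\min(1,x^2)$ and $R=1$. Along a convergent sequence of estimators, the left side of (A9) tends to zero. Hence $e_i$ is a limit in probability of functions of $r$, so $V_i=0$ and $\theta_i^*=\theta_i$ a.s. Now apply **S2**. ∎

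### Proof of Theorem 2

Let $w,w'$ be two copies of the perturbation that have the same residual $r$ and are conditionally independent given $r$. With the bounded random vector $a=\mathcal Ew'-\mathcal Ew$,
$$w'-w=\varphi^{\rm T}a,\qquad\mathbb Ea_i^2=2V_i.\tag{A10}$$
By **S2**, it suffices in **S4** and **S6** to prove that $a_i=0$ a.s.

**S4)** We show that $\varphi^{\rm T}a$ is a.s. a stable free response. By stationarity, the ambiguity (A10) recurs at every time shift. Unless $\varphi^{\rm T}a$ is an exponential polynomial, the shifts create more dimensions than the perturbation has.

*Step 1: algebraic decomposition.* Work with distributions on $(0,\infty)$, on which $\mathbb R[z]$ acts through $z=d/dt$. Let $\mathcal M$ be the module generated by $\varphi_1,\dots,\varphi_n$. By the structure theorem for finitely generated modules over a principal ideal domain,
$$\mathcal M=U_0\oplus\mathbb R[z]f_1\oplus\dots\oplus\mathbb R[z]f_\nu .$$
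The torsion part $U_0$ consists of the exponential polynomials in $\mathcal M$. It is finite-dimensional and invariant under differentiation, hence under shifts. If $\nu=0$, go to Step 5.

Write $f=[f_1,\dots,f_\nu]^{\rm T}$, and let $\mathcal P_k$ be the space of vectors in $\mathbb R[z]^\nu$ of degree at most $k$. For some $m$ and every $a\in\mathbb R^n$,
$$\varphi^{\rm T}a\in U_0+p_a^{\rm T}f,\qquad p_a\in\mathcal P_m,$$
and $p_a=0$ exactly when $\varphi^{\rm T}a$ is an exponential polynomial.

Put $L_sp=S_s(p^{\rm T}f)$. Paired with any test function, this is smooth in $s>0$, and
$$\frac d{ds}L_sp=L_s(zp).\tag{A11}$$

We claim that $L_s$ is injective for all $s$ in some interval $(0,s_0)$. Let $\mathcal N_s$ be the submodule of those $v\in\mathcal M$ for which $S_sv$ is an exponential polynomial. These submodules increase with $s$, so their rank is constant on some $(0,s_0)$. Each $\mathcal M/\mathcal N_s$ is torsion free, so $\mathcal N_s$ itself is constant there. An element of this common module is an exponential polynomial on every $(s,\infty)$, and by analyticity it is the same one. Thus $\mathcal N_s=U_0$, which proves the claim.

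*Step 2: independent shifts.* For every finite-dimensional space $U$ of distributions, there is $s\in(0,s_0)$ such that $L_sp\notin U$ for all nonzero $p\in\mathcal P_{m+1}$.

Suppose not. Choose a point where the rank of $L_s$ on $\mathcal P_{m+1}$, taken modulo $U$, is maximal. Finitely many test functions annihilating $U$ realize this rank. Near that point they give a smooth matrix of constant rank whose kernel is $\{p:L_sp\in U\}$. Hence, on some interval, there is a smooth nonzero $p_s$ with $L_sp_s\in U$. Shrink the interval so that $\deg p_s$ is constant.

Differentiating by (A11) gives $L_s(\partial_s+z)^jp_s\in U$ for all $j\ge0$. These polynomial vectors have distinct degrees, and $L_s$ is injective. This contradicts $\dim U<\infty$.

Fix any $N$ and apply this statement $N$ times, starting from $U_0$ and adding $L_s\mathcal P_{m+1}$ to $U$ each time. We obtain shifts for which $(p_j)\mapsto\sum_jL_{s_j}p_j$ is injective on $\mathcal P_{m+1}^N$ modulo $U_0$. By continuity, there are an open box $Q\subset(0,s_0)^N$ and a map $\Lambda$, given by finitely many test functions annihilating $U_0$, such that
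$$(p_1,\dots,p_N)\mapsto\Lambda\sum_jL_{s_j}p_j\quad\text{is injective on }\mathcal P_{m+1}^N\text{ for every }s\in Q.\tag{A12}$$

*Step 3: a chain of ambiguities.* Suppose that $\beta=\mathbb P(p_a\ne0)>0$. Take $N>2d/\beta$, with $d$ from Definition 3. The set
$$\mathcal D=\{\Lambda(w_\xi-w_{\xi'}):\xi,\xi'\in\Xi\}$$
is a Lipschitz image of a subset of $\mathbb R^{2d}$, so its Hausdorff dimension is at most $2d$.

Fix $s\in Q$, and let $w^0$ have the distribution of $w$. For $j=1,\dots,N$, draw $(w^j,a^j)$ from the conditional distribution of $(S_{s_j}w',a)$ given $S_{s_j}w=w^{j-1}$. By stationarity, every $w^j$ is distributed as $w$, every $a^j$ is distributed as $a$, and $w^j-w^{j-1}=S_{s_j}(\varphi^{\rm T}a^j)$. Therefore, a.s.,
$$\Lambda\sum_jL_{s_j}p_{a^j}=\Lambda(w^N-w^0)\in\mathcal D .$$
The expected number of nonzero $p_{a^j}$ is $\beta N>2d$. Hence, for *every* $s\in Q$, there are a set $J$ of more than $2d$ indices and nonzero $p_j\in\mathcal P_m$, $j\in J$, with
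$$\Lambda\sum_{j\in J}L_{s_j}p_j\in\mathcal D.\tag{A13}$$

*Step 4: dimension count.* Fix $J$ and the degrees $m_j$ of the $p_j$; there are finitely many choices. Regard the left side of (A13) as a smooth function of $(p_j,s_j)_{j\in J}$, where $p_j$ ranges over the open subset of $\mathcal P_{m_j}$ of degree exactly $m_j$. By (A11), its differential is
$$(\dot p_j,\dot s_j)_{j\in J}\mapsto\Lambda\sum_{j\in J}L_{s_j}(\dot p_j+\dot s_jzp_j).$$
By (A12), this vanishes only if $\dot p_j+\dot s_jzp_j=0$ for all $j$. Since $\deg(zp_j)=m_j+1$, this forces $\dot s_j=0$ and $\dot p_j=0$.

The function is thus an immersion, and hence locally bi-Lipschitz. The preimage of $\mathcal D$ has Hausdorff dimension at most $2d$, and so does its projection to the coordinates $(s_j)_{j\in J}$. There are more than $2d$ of these coordinates, so (A13) is solvable only for $s$ in a Lebesgue null subset of $Q$. This contradicts Step 3, and therefore $\beta=0$.

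*Step 5: decay.* We now know that $\varphi^{\rm T}a$ is a.s. a bounded exponential polynomial, that is, a finite multisine plus a stable free response. By (A10) and **C2**,
$$\mathbb E\,\frac1t\int_0^t(\varphi^{\rm T}a)^2ds=\frac1t\,\mathbb E\Big[a^{\rm T}\int_0^t\varphi\,(w'-w)\,ds\Big]\le\kappa\frac{\rho(t)}t\to0 .$$
By Fatou's lemma, the multisine has zero power and so vanishes a.s. Condition **N**$_i$ then gives $a_i=0$ a.s.

**S5)** Let $\varphi^{\rm T}a^\circ=ce^{Mt}b$, where $a_i^\circ\ne0$ and $M\in\mathbb R^{m\times m}$ is Hurwitz. Finite excitation gives $b\ne0$. We drive this linear system by impulses from a finite alphabet, using the random-translation argument for self-affine measures [18].

Choose $\tau$ so that $B=e^{M\tau}$ has norm at most $1/5$, and choose $N$ with $2N\det B>1$. Take the following independent random variables:

- vectors $D_1,\dots,D_N$, uniform on $[-1,1]^m$;
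- labels $(\varsigma_k,l_k)$, $k\in\mathbb Z$, uniform on $\{\pm1\}\times\{1,\dots,N\}$;
- a phase $\upsilon$, uniform on $[0,\tau)$.

Define
$$\zeta(t)=\sum_{k\tau\le t+\upsilon}e^{M(t+\upsilon-k\tau)}\varsigma_kD_{l_k},\qquad w=c\zeta .$$
This signal is bounded and stationary. The independent signs give $\mathbb E|\int_0^t\varphi w\,ds|^2\le\kappa t$ for $t\ge1$, so **C2** holds.

On $[0,\infty)$, the signal is determined by $\upsilon$, the vectors $D_l$, the labels with $k\ge1$, and
$$Y=\sum_{k\ge0}B^k\varsigma_{-k}D_{l_{-k}}=e^{-M\upsilon}\zeta(0).$$
Encode the labels with $k\ge1$ as the even digits $0,2,\dots,4N-2$ of one number in base $4N$. Each label is a Lipschitz function of that number, so $w$ is finite-dimensional.

Let $Y'$ be built from the same $D_l$ and independent labels. The probability that the two label sequences first differ at position $-k$ is at most $(2N)^{-k}$. Condition on two such sequences and on all the $D_l$ except $D_{l_{-k}}$. Then
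$$Y-Y'=B^k\Big(\alpha_0I_m+\sum_{j\ge1}\alpha_jB^j\Big)D_{l_{-k}}+\mathrm{const},\qquad|\alpha_0|\ge1,\quad|\alpha_j|\le2 .$$
The matrix in parentheses has singular values at least $1/2$. The conditional density is therefore at most $(\det B)^{-k}$. Summing over $k$ shows that $Y-Y'$ has a bounded density.

The characteristic function of $Y-Y'$ is the mean squared modulus of the conditional characteristic function of $Y$ given $(D_l)$. It is nonnegative, so the bounded density makes it integrable. By Plancherel's theorem, $Y$ a.s. has a conditional density given $(D_l)$. Hence, given $\upsilon$, $(D_l)$ and the labels with $k\ge1$, the signal $w$ equals $ce^{Mt}\zeta(0)$ plus a fixed signal, and $\zeta(0)$ has a density.

Suppose that $V_i=0$. Then $(\mathcal Ew)_i=F(\mathcal Rw)$ a.s. for some Borel function $F$. Adding $\alpha b$ to $\zeta(0)$ preserves $\mathcal Rw$ and adds $\alpha a_i^\circ$ to $(\mathcal Ew)_i$. The values of $\zeta(0)$ that satisfy the identity thus meet each line parallel to $b$ at most once. By Fubini's theorem they form a null set, which is a contradiction. So $V_i>0$, and **S3** applies.

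**S6)** In (A10) we have $\varphi^{\rm T}a\in L_1$ a.s. This is immediate if $\varphi\in L_1$. For finite-dimensional $w$ it follows from Steps 1–5, where **N**$_i$ was used only in the last sentence.

Fix $j$, and put $X_k=\ell_j(S_kw)$ and $X_k'=\ell_j(S_kw')$ for $k\ge0$. Then, a.s.,
$$\int_{\mathbb R}\#\big\{k:1_{\{X_k>x\}}\ne1_{\{X_k'>x\}}\big\}\,dx=\sum_k|X_k-X_k'|<\infty .$$
So, for almost every threshold $x$, the two binary sequences a.s. differ at finitely many places only.

These sequences have the same distribution. Their entropy rate is zero, and it equals the conditional entropy of one symbol given all later ones. By induction, for every $L$ the symbol at $k=0$ is a.s. a fixed function of the symbols with $k\ge L$. The two sequences therefore agree at $k=0$ a.s.

Integrating over $x$ gives $\ell_j(w)=\ell_j(w')$ a.s. This holds for every $j$, so $\varphi^{\rm T}a=0$. Finite excitation gives $a=0$. ∎

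## References

[1] A. Glushchenko and K. Lastochkin, "Exact asymptotic estimation of unknown parameters of perturbed LRE with application to state observation," *Proc. Mediterranean Conf. on Control and Automation*, pp. 137–142, 2024; arXiv:2310.14073.

[2] L. Wang et al., "Identifiability implies robust, globally exponentially convergent on-line parameter estimation," *Int. J. Control*, 2024.

[3] A. Saoud, R. S. Johnson and R. G. Sanfelice, "Robust hybrid finite-time parameter estimation without persistence of excitation," arXiv:2603.02534, 2026.

[4] A. Glushchenko and K. Lastochkin, "Instrumental variables based DREM for online asymptotic identification of perturbed linear systems," arXiv:2312.15631.

[5] S. Aranovskiy, A. Bobtsov, R. Ortega and A. Pyrkin, "Performance enhancement of parameter estimators via dynamic regressor extension and mixing," *IEEE Trans. Autom. Control*, vol. 62, 2017.

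[6] A. Glushchenko and K. Lastochkin, "Estimation of unknown parameters in presence of perturbations and noises with application to GPEBO design," arXiv:2604.21384, 2026.

[7] A. Pyrkin, A. Bobtsov, R. Ortega and A. Isidori, "An adaptive observer for uncertain linear time-varying systems with unknown additive perturbations," *Automatica*, vol. 147, 110677, 2023.

[8] E. J. G. Pitman, "The estimation of the location and scale parameters of a continuous population of any given form," *Biometrika*, vol. 30, 1939.

[9] M. A. Girshick and L. J. Savage, "Bayes and minimax estimates for quadratic loss functions," *Proc. Second Berkeley Symp. on Mathematical Statistics and Probability*, 1951.

[10] C. J. Stone, "Adaptive maximum likelihood estimators of a location parameter," *Ann. Statist.*, vol. 3, 1975.

[11] D. Ornstein, "Guessing the next output of a stationary process," *Israel J. Math.*, vol. 30, pp. 292–296, 1978.

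[12] G. Morvai, S. Yakowitz and L. Györfi, "Nonparametric inference for ergodic, stationary time series," *Ann. Statist.*, vol. 24, pp. 370–379, 1996.

[13] D. W. K. Andrews, "End-of-sample instability tests," *Econometrica*, vol. 71, 2003.

[14] B. Hassibi, A. H. Sayed and T. Kailath, "$H^\infty$ optimality of the LMS algorithm," *IEEE Trans. Signal Process.*, vol. 44, 1996.

[15] S. Haykin and X. B. Li, "Detection of signals in chaos," *Proc. IEEE*, vol. 83, 1995.

[16] T. Sauer, J. A. Yorke and M. Casdagli, "Embedology," *J. Stat. Phys.*, vol. 65, 1991.

[17] K. Barański, Y. Gutman and A. Śpiewak, "A probabilistic Takens theorem," *Nonlinearity*, vol. 33, 2020; arXiv:1811.05959.

[18] T. Jordan, M. Pollicott and K. Simon, "Hausdorff dimension for randomly perturbed self affine attractors," *Comm. Math. Phys.*, vol. 270, 2007.
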